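# COUNTERFACTUAL AND VERBATIM MEMORIZATION HAVE DIFFERENT PRICES: FROM LEARNING CURVES TO PRIVATE LEARNING UNDER LOG LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual memorization (CF-Mem) and verbatim memorization (VB-Mem) were recently shown to be inversely related in a linear attention model. We ask what the best possible learner must pay to give up each of them, assuming i.i.d. documents, log loss and unrestricted computation. For VB-Mem, the worst-case price is the slope of the learning curve. Under any finitely supported prior with optimal excess loss $R(n)$, excess loss at most $R(n)+n(R(n-1)-R(n))$ is attained by a model from which the training set is no easier to extract than from the true distribution. Conversely, on explicit problems, every learner that saves a fixed fraction of this price exposes rare training documents to an efficient prompting attack. For CF-Mem, ruled out in the sense of differential privacy, the price is polynomial. Every algorithm that reaches expected excess loss $\ell\ge1/m$ from $m$ documents has an $(\varepsilon,\delta)$-private version, for $\varepsilon\le1$, that reaches $17\ell$ with high probability from $\tilde O(m^2\ell/\varepsilon)$ documents. This bound does not depend on the vocabulary, document length or model class. For $\varepsilon=1$ and small $\delta$, $\Omega(m^{3/2}\ell^{1/2})$ documents can be necessary.

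## 1 INTRODUCTION

Training text can be extracted from language models (Carlini et al., 2021), and some memorization is provably needed for accurate learning (Feldman, 2020; Brown et al., 2021). Anonymous (2026) argue that these facts concern different quantities. *Counterfactual memorization (CF-Mem)* is the effect that one document has on the model. *Verbatim memorization (VB-Mem)* is the ease of recovering that document. They prove that the two are negatively related for a linear transformer with a particular objective. This leaves the underlying question open: how much accuracy, or how much data, must an arbitrary learner sacrifice to remove either one? We study this question for i.i.d. documents under log loss, with no restriction on architecture or computation.

For VB-Mem we obtain a sharp answer. Suppose that the data distribution is drawn from a known prior, and let $R(n)$ be the optimal excess loss with $n$ documents. We require that the model be no more useful to an attacker than the true distribution would be. The additional loss is then at most
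$$\sigma_n=n\big(R(n-1)-R(n)\big),$$
the slope of the learning curve against $\log n$ (Theorem 4.1). For a power law $R(n)=cn^{-\alpha}$, this is asymptotically offset by less than $e$ times as much data. The bound is tight. On an explicit family of problems, a learner that saves a fraction $\zeta$ of $\sigma_n$ exposes nearly a fraction $\zeta$ of the documents that are alone in their topic, weighted by topic frequency (Theorem 4.2).

For CF-Mem we use differential privacy, which limits the influence of every document in every dataset. We show that private and non-private learning under log loss are polynomially equivalent. Any algorithm with expected excess loss $\ell\ge1/m$ on $m$ documents can be made private with $\tilde O(m^2\ell/\varepsilon)$ documents and, with high probability, a constant-factor increase in excess loss (Theorem 5.1). The data overhead cannot always be reduced below order $\sqrt{m\ell}$ (Theorem 5.2). By contrast, if the excess loss on a single document almost never exceeds $D$, then $2m+1$ documents suffice for a privacy budget of about $D$ (Theorem 4.3). Such a budget permits strong CF-Mem but prevents extraction of text whose min-entropy is well above the budget.

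## 2 RELATED WORK

**Memorization and generalization.** CF-Mem comes from Feldman (2020) and Zhang et al. (2023), and probabilistic extraction from Hayes et al. (2025). Cooper et al. (2026) stress that extraction must be measured against ordinary predictability. Che et al. (2026) study what differential privacy implies for each notion. Brown et al. (2021) and Feldman et al. (2025) construct particular problems on which accurate learners retain much information about their samples. We adopt their Bayesian setting and the emphasis on singletons in that line of work. Our upper bound holds for every problem, and our lower bound matches it.

**Posterior sampling.** Synthesizing data from a posterior draw goes back to Rubin (1993). Such a draw is private when log-likelihoods are bounded (Wang et al., 2015). Under squared loss it doubles the Bayes risk (Blau & Michaeli, 2018; see also Xu & Raginsky, 2022), but its log loss can be infinite. We repair this by averaging models trained on synthetic data, and analyze the result with the argument behind Han's inequality (Han, 1978).

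**Private distribution learning.** In total variation, a class can be learnable to a fixed error without being privately learnable to that error (Bun et al., 2024). Afzali et al. (2026) prove that a class learnable to *every* error is privately learnable. Their reduction privately generates a synthetic dataset by calling the learner at error of order $1/m$. Theorem 5.1 also uses synthetic datasets, but it needs the learner at one accuracy only and controls KL divergence. Its first stage builds on list stability (Ghazi et al., 2021; Afzali et al., 2024) and the choosing mechanism (Beimel et al., 2013).

## 3 PRELIMINARIES

**Models and loss.** Let $\mathcal Z$ be a finite set of documents, such as all token sequences of bounded length. A model is a distribution $Q$ on $\mathcal Z$. For a tuple $T$ we write $Q(T)=\prod_{z\in T}Q(z)$. A training algorithm $\mathcal A$ is a randomized map from datasets to models. When $S=(Z_1,\dots,Z_n)$ is i.i.d. from $p$, its expected excess loss is
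$$\mathcal E_p(\mathcal A):=\mathbb E\,\mathrm{KL}(p\,\|\,\mathcal A(S)).$$
By convexity, replacing $\mathcal A(S)$ with its mean over the training randomness does not increase $\mathcal E_p$. We write $S_{-i}$ for $S$ without $Z_i$. Logarithms are natural.

**Learning curves.** A *problem* is a finite family $(p_\theta)$ with a prior on $\theta$. Given $\theta$, the dataset $S$ and a test document $Z$ are i.i.d. from $p_\theta$. Put $\mathcal E(\mathcal A):=\mathbb E_\theta\,\mathcal E_{p_\theta}(\mathcal A)$. The Bayes predictor $b_S(z):=\mathbb P(Z=z\mid S)$ minimizes this quantity, with value $R(n):=H(Z\mid S)-H(Z\mid\theta)$. The slope of the learning curve is the total counterfactual influence of the training documents on a fresh one:
$$\sigma_n:=n\big(R(n-1)-R(n)\big)=\sum_{i=1}^n\mathbb E\big[\log b_S(Z)-\log b_{S_{-i}}(Z)\big].$$

**Memorization.** Even a perfect model reproduces text that the true distribution makes predictable. We therefore take the true distribution as the baseline, in the spirit of simulation-based privacy definitions (Bassily et al., 2013).

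**Definition 1** (VB-free learning). *An algorithm $\mathcal A$ is VB-free for a problem if there is a randomized map $\Phi$, using independent randomness, such that $(\mathcal A(S),S)$ and $(\Phi(\theta),S)$ have the same law.*

Consider an attacker who knows the prior, the whole model, $S_{-i}$ and a prefix of $Z_i$. Against a VB-free algorithm, $N$ guesses at the suffix succeed with probability at most the expected mass of the $N$ likeliest continuations under $p_\theta$. The same comparison holds for any notion of approximate recovery. The definition does not cover attackers with outside knowledge of $\theta$. The next one does.

**Definition 2** (Differential privacy (Dwork et al., 2006)). *An algorithm $\mathcal B$ is $(\varepsilon,\delta)$-private if $\mathbb P(\mathcal B(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal B(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ differing in one document.*

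Small $\varepsilon$ rules out CF-Mem, since replacing a document changes every expected $[0,1]$-valued score by at most $e^\varepsilon-1+\delta$. Large $\varepsilon$ still limits VB-Mem. If an attacker who knows $S_{-i}$ guesses $Z_i$ with probability at most $\kappa$ without the model, then with the model the probability is at most $e^\varepsilon\kappa+\delta$ (cf. Balle et al., 2022).

## 4 THE PRICE OF REMOVING VERBATIM MEMORIZATION

This section identifies the best VB-free learner, shows that the bound on its loss is tight, and then gives a guarantee that needs no prior.

### 4.1 LEARNING FROM ONE POSTERIOR SAMPLE

Draw a *teacher* $\theta'$ from the posterior given $S$. The pairs $(\theta',S)$ and $(\theta,S)$ have the same law, so anything computed from the teacher alone is VB-free. Given an algorithm $\mathcal A$ on $m$ documents, define its *student* as the average of the models that it trains on synthetic data:
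$$\bar{\mathcal A}(\theta'):=\mathbb E_{S'\sim p_{\theta'}^m}\,\mathcal A(S').$$
The following Theorem 4.1 bounds what is lost by this detour (see Appendix A.2 for the proof).

**Theorem 4.1** (The price is at most the slope). *For every problem and every $n\ge1$:*

*(a) The least excess loss of a VB-free algorithm on $n$ documents is $R^*(n):=H(Z\mid\theta')-H(Z\mid\theta)$.*

*(b) $R(n)\le R^*(n)\le R(n)+\sigma_n$.*

*(c) For every algorithm $\mathcal A$ on $m<n$ documents, the student $\bar{\mathcal A}(\theta')$ is VB-free and has excess loss at most $\frac{n}{n-m}\mathcal E(\mathcal A)$.*

If $R(n)=cn^{-\alpha}$, part (b) gives $R^*(n)\le(1+\alpha+o(1))R(n)$. The scaling exponent is preserved, and a factor $(1+\alpha)^{1/\alpha}<e$ in data asymptotically restores the optimal loss.

VB-free learning leaves room for CF-Mem. The model $p_{\theta'}$ has expected log loss $H(Z\mid\theta)$ on a training document. Its expected loss is larger by at least $R(n-1)$ when that document is left out.

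### 4.2 BEATING THE SLOPE FORCES EXTRACTION

Definition 1 is strict, so one might hope to save much of $\sigma_n$ by tolerating a little leakage. Theorem 4.2 rules this out (see Appendix A.3 for the proof). For finitely many topic probabilities $w_t\in(0,1)$ summing to one, let $U(j):=\sum_tw_t(1-w_t)^j$.

**Theorem 4.2** (The slope is the extraction threshold). *Fix $w$, $n\ge1$, $k\ge3$ and $\gamma\in(0,1)$. For arbitrarily large vocabulary sizes $q$, there is a problem with the following properties. Each document consists of a topic drawn from $w$, a body of $k$ uniform tokens independent of $\theta$, and one final token.*

*(a) For all $j$, $U(j)\le R(j)/\log q\le U(j)+\gamma$.*

*(b) There is an attacker that, given a topic, requests $q^3$ next-token samples, runs in expected time $q^{O(1)}$, and lists at most $q^2$ bodies. The exponent in the running time is absolute. Let $\mathcal A$ be any algorithm on $n$ documents with*
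$$\mathcal E(\mathcal A)\le R(n)+(1-\zeta)\sigma_n,\qquad \zeta\in[0,1].$$
*Conditionally on a fresh topic $t\sim w$ occurring exactly once in $S$, the list for $t$ contains the body of that training document with probability at least $\zeta-\gamma$.*

The attacker thus reduces an arbitrarily long random body to two tokens' worth of guessing. Against a VB-free algorithm it succeeds with probability at most $q^{2-k}$, so
$$R^*(n)\ge R(n)+(1-\gamma-q^{2-k})\sigma_n .$$
The linear trade-off is also tight. Using the Bayes predictor with probability $\zeta$, and the best VB-free learner otherwise, meets the loss bound and limits the attack to $\zeta+q^{2-k}$. For $0<\alpha<1$, Zipf weights $w_t\propto t^{-1/(1-\alpha)}$ on enough topics give $U(j)\asymp j^{-\alpha}$ for $1\le j\le n$ (Hutter, 2021). Tightness therefore already occurs for power-law curves.

### 4.3 PROTECTION ON EVERY DATASET

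The prior can be removed if the excess loss on individual documents is essentially bounded. We audit the leave-one-out influence of each document before releasing the student, and then apply a minimax argument (see Appendix A.4 for the proof).

**Theorem 4.3** (A large privacy budget at twice the data). *Let $\mathcal A$ use $m$ documents. Fix $D\ge0$, $\ell>0$ and $\delta\in(0,1)$, and put $n=2m+1$ and $\lambda=\delta/(24n)$. There is a $(D+3\log(1/\lambda),\delta)$-private algorithm on $n$ documents, allowed to abstain, with the following property. For every $p$ such that*
$$\mathcal E_p(\mathcal A)\le\ell\qquad\text{and}\qquad\mathbb P_{S\sim p^m,\,Z\sim p}\Big(\log\frac{p(Z)}{\mathcal A(S)(Z)}>D\Big)\le\lambda^2,$$
*it abstains with probability at most $\delta$, and its expected excess loss, counted as zero on abstention, is at most $3\ell$.*

## 5 THE PRICE OF REMOVING COUNTERFACTUAL MEMORIZATION

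We now ask for $\varepsilon\le1$. We assume neither a prior nor a tail condition.

### 5.1 A PRIVATE VERSION OF EVERY LEARNER

**Theorem 5.1** (Private learning with quadratically many documents). *Let $\mathcal A$ use $m$ documents. Fix $\ell\ge1/m$, $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1)$, and put $\Lambda:=m\ell+\log\frac{m}{\varepsilon\delta\beta}$. Algorithm 1 is $(\varepsilon,\delta)$-private and uses*
$$O\big(\Lambda^2/(\varepsilon\ell)\big)=\tilde O(m^2\ell/\varepsilon)$$
*documents, with an absolute implied constant. For every $p$ with $\mathcal E_p(\mathcal A)\le\ell$, its output $Q$ satisfies $\mathrm{KL}(p\|Q)\le17\ell$ with probability at least $1-\beta$.*

The main obstacle is that small KL divergence cannot be verified on held-out data. A candidate may fail badly on documents that are too rare to be observed. Our first stage therefore seeks only a coarse model that generates a typical dataset with at least $e^{-O(m\ell)}$ times its true probability. This property can be tested. Running $\mathcal A$ on exponentially many synthetic datasets then yields a list containing a good model. Finally, mixing each candidate with the average of the list bounds all likelihood ratios between candidates, which makes private selection possible (see Appendix A.5 for the proof).

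Write $Q_x$ for the mean model that $\mathcal A$ outputs on $x\in\mathcal Z^m$.

---

**Algorithm 1** Private training from an arbitrary learner

**Parameters:** $M=200m\ell$; $L=\lceil C_0\Lambda/\varepsilon\rceil$ for a large absolute constant $C_0$; $J=\lceil4e^{3M}\log(3/\beta)\rceil$; $\eta=1-e^{-1/m}$; $G=\log(J/\eta)$; $\tau=\varepsilon/(12G)$; $N_2=\lceil\log(3J/\beta)/(\tau\ell)\rceil$.

**Input:** Disjoint blocks $(S_j,T_j)\in\mathcal Z^m\times\mathcal Z^m$ for $j\le L$, and further documents $z_1,\dots,z_{N_2}$.

1. Block $j$ *accepts* $x\in\mathcal Z^m$ if $Q_x(T_j)\ge e^{-2M}Q_{S_j}(T_j)$. Set $\mu_j(x)=Q_{S_j}(x)\,\mathbf 1[j\text{ accepts }x]$.
2. Set $c(x,s)=\#\{j:\mu_j(x)>s\}$ and $\nu(x)=\int_0^\infty(e^{\varepsilon c(x,s)/2}-1)\,ds$.
3. Draw $x$ with weight $\nu(x)$, or $\bot$ with weight $1/\delta$. On $\bot$, return the uniform model.
4. Draw $x_1,\dots,x_J$ independently from $Q_x^m$. Set $\bar Q=\frac1J\sum_jQ_{x_j}$ and $P_j=(1-\eta)Q_{x_j}+\eta\bar Q$.
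5. Return $P_j$ with probability proportional to $\prod_i\big(P_j(z_i)/\bar Q(z_i)\big)^\tau$, reading $0/0$ as $1$.

---

### 5.2 A POLYNOMIAL OVERHEAD IS NECESSARY

The next result applies fingerprinting (Steinke & Ullman, 2017) to a rare product component, a device also used by Bun et al. (2024) (see Appendix A.6 for the proof).

**Theorem 5.2** (Lower bound). *Let $C\ge1$, let $m\ge24C$ and $d\ge1$ be integers, and put $\ell=d/m$. There is a family of distributions on which one algorithm has $\mathcal E_p\le\ell$ with $m$ documents, and for which the following holds. Every $(1,d^{-1/2})$-private algorithm that attains $\mathrm{KL}(p\|Q)\le C\ell$ with probability at least $0.99$ on each member needs at least $m\sqrt{m\ell}/(700C)$ documents.*

### 5.3 IMPLICATIONS AND LIMITS

The results support the view of Anonymous (2026) that the conflict between memorization and utility depends on the metric. VB-Mem in the sense of Definition 1 can always be removed at the cost of constant factors in data and excess loss. CF-Mem in the sense of Definition 2, with $\varepsilon\le1$, cannot.

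Retaining documents with high CF-Mem is nevertheless not a general defense. In the problem of Theorem 4.2, removing a singleton lowers its Bayes log-likelihood by $\log q$, while the drop for any other document is at most $\gamma\log q$. The documents that the theorem extracts are those with the highest CF-Mem.

Our learners are not computationally efficient. Theorem 5.2 concerns differential privacy, which is stronger than a small average CF-Mem score. We have not determined the optimal exponent of $m$ in Theorem 5.1, which lies between $3/2$ and $2$.

## A PROOFS

### A.1 TECHNICAL LEMMAS

**Lemma A.1** (cf. Guruswami et al., 2009). *Let $\mathbb F$ be a finite field, let $E\in\mathbb F[Y]$ be irreducible of degree $K$, and let $u\ge2$ and $r\ge1$. For $f\in\mathbb F[Y]$ of degree below $K$ and $a\in\mathbb F$, put*
$$f_i:=f^{u^i}\bmod E,\qquad h_a(f):=(f_0(a),\dots,f_{r-1}(a)).$$
*If $B\subseteq\mathbb F^r$ and $|B|<u^r$, then fewer than $u^r$ such $f$ satisfy $h_a(f)\in B$ for at least $rKu$ values of $a$. They can be listed in expected time polynomial in $u^r$, $K$ and $|\mathbb F|$.*

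*Proof.* Linear algebra gives a nonzero $r$-variate polynomial $P$, with individual degrees below $u$, that vanishes on $B$. For $f$ as in the statement, $P(f_0,\dots,f_{r-1})\in\mathbb F[Y]$ has degree below $rKu$ and at least $rKu$ roots, so it is zero. Reducing modulo $E$ shows that $f$ is a root of $P(X,X^u,\dots,X^{u^{r-1}})$ in the field $\mathbb F[Y]/(E)$. This polynomial has degree below $u^r$, and it is nonzero because base-$u$ expansions are unique. Randomized root finding lists its roots. □

**Lemma A.2.** *Suppose that $\mathbb E\,\mathrm{KL}(p\|Q_S)\le\ell$ for $S\sim p^m$, where $m\ell\ge1$. Let $T\sim p^m$ be independent of $S$, and put $V=\log(p(T)/Q_S(T))$ and $M=200m\ell$. Then $\mathbb P(V>M)\le0.01$ and $\mathbb P(V<-M)\le0.01$.*

*Proof.* We have $\mathbb EV\le m\ell$ and $\mathbb Ee^{-V}\le1$. Since $\max(V,0)\le V+e^{-V}$, it follows that $\mathbb E\max(V,0)\le2m\ell$. Apply Markov's inequality to $\max(V,0)$ and to $e^{-V}$. □

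**Lemma A.3.** *Let $P,P'$ be models with $|X|\le G$ almost surely, where $X=\log(P'(Z)/P(Z))$, $Z\sim p$ and $G\ge1$. Then $\mathbb EX^2\le6G\big(\mathrm{KL}(p\|P)+\mathrm{KL}(p\|P')\big)$.*

*Proof.* Let $\varphi(y)=e^{-y}-1+y$. Then $\varphi(y)\ge y^2/3$ for $y\le1$, and $\varphi(y)\ge y/3$ for $y\ge1$. Hence $\min(y^2,G^2)\le3G\varphi(y)$. With $y=\log(p(Z)/P(Z))$ and $y'=\log(p(Z)/P'(Z))$,
$$X^2\le2\min(y^2,G^2)+2\min(y'^2,G^2)\le6G\big(\varphi(y)+\varphi(y')\big).$$
Finally, $\mathbb Ee^{-y}\le1$ gives $\mathbb E\varphi(y)\le\mathrm{KL}(p\|P)$, and likewise for $y'$. □

### A.2 PROOF OF THEOREM 4.1

We use two facts. Given $\theta'$, the documents $Z_1,\dots,Z_n$ are i.i.d. from $p_{\theta'}$. Given $S$, the teacher is independent of $Z$.

**Step 1: The optimal VB-free learner.** The model $\mathbb P(Z\in\cdot\mid\theta')$ is VB-free and has excess loss $R^*(n)$. Conversely, let $\mathcal A$ be VB-free. Then $(\mathcal A(S),S)$ has the law of $(\Phi(\theta'),S)$. Both outputs are independent of $Z$ given $S$, so they have the same expected log loss. A model computed from $\theta'$ has expected log loss at least $H(Z\mid\theta')$. This proves (a).

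**Step 2: A convex sequence.** Put $g_j:=I(Z;Z_{1:j}\mid\theta')$. By conditional independence,
$$g_j-g_{j-1}=H(Z_j\mid\theta')-H(Z_j\mid Z,Z_{1:j-1},\theta').$$
The first term does not depend on $j$. The second is nonincreasing in $j$, because the training documents are exchangeable given $(Z,\theta')$ and conditioning reduces entropy. Thus $g$ is convex, with $g_0=0$. Moreover $g_n=R^*(n)-R(n)$, and for $m<n$,
$$g_n-g_m=H(Z\mid Z_{1:m},\theta')-H(Z\mid S)\le R(m)-R(n).$$
Convexity gives $0\le g_n\le n(g_n-g_{n-1})\le\sigma_n$, which is (b). It also gives
$$g_m\le\frac m{n-m}(g_n-g_m)\le\frac m{n-m}R(m).\tag{1}$$

**Step 3: An arbitrary student.** We may assume that $\mathcal A$ is deterministic. Let $\rho$ be the law of $Z_{1:m}$ given $\theta'=\vartheta$ and $Z=z$. A change of measure and Jensen's inequality give
$$-\log\bar{\mathcal A}(\vartheta)(z)\le\mathbb E_{x\sim\rho}[-\log\mathcal A(x)(z)]+\mathrm{KL}(\rho\,\|\,p_\vartheta^m).$$
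Average over $(\vartheta,z)$ and subtract $H(Z\mid\theta)$. The student's excess loss is at most $\mathcal E(\mathcal A)+g_m$. Part (c) follows from Eq. (1) and $R(m)\le\mathcal E(\mathcal A)$. □

### A.3 PROOF OF THEOREM 4.2

**Step 1: Construction.** Put $\xi=\gamma/5$. Let
$$U_1:=n\sum_tw_t^2(1-w_t)^{n-1}=n\big(U(n-1)-U(n)\big)$$
be the probability that a fresh topic occurs exactly once in $S$. Fix an integer $r>(n+1)/(\xi U_1)$, so that $1/r<\xi/2$. Let $\mathbb F$ have prime order $v$, and put $q=v^r$, $K=kr$ and $u=\lceil v^{1-\xi/2}\rceil$. Take $v$ so large that $rKu\le\xi v$, $\log2\le\xi\log q$ and $ve^{-2q}\le\xi$.

Tokens are elements of $\mathbb F^r$, so a body can be read as a polynomial $f$ of degree below $K$. The parameter $\theta$ assigns each topic an independent uniform key $(a_t,b_t)\in\mathbb F\times\mathbb F^r$. A document is $(t,f,y)$, where $y=h_{a_t}(f)+b_t$ and $h$ is as in Lemma A.1.

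**Step 2: The learning curve.** We have $R(j)=H(y\mid t,f,Z_{1:j})$. For an unseen topic, $y$ is uniform. For a seen topic, at most $v=q^{1/r}$ keys remain possible, and they are equally likely. Hence $U(j)\le R(j)/\log q\le U(j)+1/r$, which proves (a). The hypothesis of (b) now implies
$$\frac{\mathcal E(\mathcal A)}{\log q}\le U(n)+(1-\zeta)U_1+\frac{n+1}r\le U(n)+(1-\zeta+\xi)U_1.\tag{2}$$

**Step 3: Low loss exposes singletons.** Let $Q=\mathcal A(S)$, and put $\psi_t(a,b):=\mathbb E_f\,Q(h_a(f)+b\mid t,f)$ for uniform $f$. Each $\psi_t(a,\cdot)$ is a probability vector. By the chain rule and Jensen's inequality,
$$\mathcal E(\mathcal A)\ge\mathbb E[-\log\psi_t(a_t,b_t)].$$
Condition on $S$, $Q$ and the test topic $t$. If $t$ is unseen, its key is uniform, so the conditional expectation is at least $\log q$.

If $t$ occurs only in $(t,f^*,y^*)$, then $a_t$ is uniform and $b_t=y^*-h_{a_t}(f^*)$. Call this document *exposed* if
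$$\psi_t\big(a,\,y^*-h_a(f^*)\big)\ge2q^{\xi-1}$$
for at least $\xi v$ values of $a$. If it is not exposed, the conditional expectation is at least
$$(1-\xi)\big((1-\xi)\log q-\log2\big)\ge(1-3\xi)\log q.$$
Let $\chi$ be the probability of exposure given that $t$ occurs once. Comparing with Eq. (2) gives $(1-3\xi)(1-\chi)\le1-\zeta+\xi$. Hence $\chi\ge\zeta-4\xi$.

**Step 4: The attack.** Draw $q^3$ uniform bodies $f$, and sample $y\sim Q(\cdot\mid t,f)$ for each. Let $\hat\psi(a,b)$ be the fraction of samples with $y-h_a(f)=b$, and put
$$B=\{b:\hat\psi(a,b)\ge q^{\xi-1}\text{ for some }a\}.$$
Then $|B|\le vq^{1-\xi}<q^{1-\xi/2}\le u^r\le q$. Apply Lemma A.1 to $y-B$ for every token $y$. This lists at most $q^2$ bodies in expected time $q^{O(1)}$.

Suppose that the singleton is exposed. By Hoeffding's inequality, except with probability $ve^{-2q}\le\xi$, none of the $v$ values $\psi_t(a,y^*-h_a(f^*))$ is underestimated by more than $1/q$. In that case $h_a(f^*)\in y^*-B$ for at least $\xi v\ge rKu$ values of $a$, so $f^*$ is listed. The success probability is at least $\zeta-5\xi=\zeta-\gamma$. □

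### A.4 PROOF OF THEOREM 4.3

Let $\mathcal P$ be the set of distributions satisfying the two hypotheses. We may assume that it is nonempty. Fix a finitely supported prior on $\mathcal P$. Write $\pi_S$ for the posterior, taken to be the prior when $S$ has probability zero. Put $D'=D+2\log(1/\lambda)$ and
$$\Delta_i(S):=\max_E\big(\pi_S(E)-e^{D'}\pi_{S_{-i}}(E)\big).$$
Call $S$ *stable* if $\Delta_i(S)\le\lambda$ for every $i$.

Choose a teacher as follows. For each $i$, with probability $\lambda$, draw it from $\pi_{S_{-i}}$. With probability $\lambda$, abstain. With the remaining probability, draw it from $\pi_S$ if $S$ is stable, and abstain otherwise. Release the teacher's student, mixed with the uniform model at weight $1-e^{-\ell/6}$.

**Step 1: Privacy.** Let $P,P'$ be the laws of the teacher on datasets differing at position $i$. If $E$ contains abstention, then $P(E)\le1\le P'(E)/\lambda$. Otherwise,
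$$P(E)\le n\lambda+e^{D'}\pi_{S_{-i}}(E)+\lambda\le\delta+(e^{D'}/\lambda)P'(E).$$
This is the claimed privacy bound.

**Step 2: Average utility.** By Bayes' rule, $\pi_S(\vartheta)/\pi_{S_{-i}}(\vartheta)=p_\vartheta(Z_i)/b_{S_{-i}}(Z_i)$. Let $Q$ be the output of $\mathcal A$ on $m$ documents of $S_{-i}$. Then
$$\begin{aligned}\mathbb E\Delta_i(S)&\le\mathbb P\big(p_\theta(Z_i)>e^{D'}b_{S_{-i}}(Z_i)\big)\\&\le\mathbb P\big(p_\theta(Z_i)>e^DQ(Z_i)\big)+\mathbb P\big(Q(Z_i)>\lambda^{-2}b_{S_{-i}}(Z_i)\big)\le2\lambda^2.\end{aligned}$$
The last step uses the tail hypothesis and Markov's inequality, since $Z_i\sim b_{S_{-i}}$ given $(S_{-i},Q)$. The average probability of abstention is therefore at most $\lambda+2n\lambda\le\delta/6$. Every teacher uses at least $2m$ documents, so Theorem 4.1(c) bounds the average excess loss by $2\ell+\ell/6$.

**Step 3: Removing the prior.** Consider all algorithms $\mathcal B$ with the claimed privacy whose output models give every document probability at least $(1-e^{-\ell/6})/|\mathcal Z|$. This class is closed under mixtures. Let $F(\mathcal B,p)$ be the expected excess loss, counted as zero on abstention, plus $3\ell/\delta$ times the probability of abstention. It is bounded and linear in $\mathcal B$.

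The log losses are uniformly bounded, so the functions $F(\mathcal B,\cdot)$ are uniformly equicontinuous. Choose a finite net of $\mathcal P$ that approximates all of them within $\ell/6$. By Step 2, every prior on the net admits an algorithm with average $F$ at most $8\ell/3$. The minimax theorem gives one algorithm with $F\le17\ell/6$ on the whole net. Hence $F\le3\ell$ on $\mathcal P$, which implies both conclusions. □

### A.5 PROOF OF THEOREM 5.1

Put $a=\varepsilon/2$ and $|\nu|=\sum_x\nu(x)$. Both $G$ and $\log(3J/\beta)$ are $O(\Lambda)$, and $m\le\Lambda/\ell$. The sample size $2mL+N_2$ is therefore $O(\Lambda^2/(\varepsilon\ell))$.

**Step 1: Privacy.** Change a document in block $j$, and mark the new quantities with primes. Since $c'(x,s)\le c(x,s)+\mathbf 1[\mu_j'(x)>s]$,
$$e^{ac'(x,s)}-1\le e^a\big(e^{ac(x,s)}-1\big)+(e^a-1)\mathbf 1[\mu_j'(x)>s].$$
Integration gives $\nu'\le e^a\nu+(e^a-1)\mu_j'$, where $\mu_j'$ has total mass at most one. It follows that $|\nu'|+1/\delta\le e^a(|\nu|+1/\delta)$. The same holds with the datasets exchanged, and both normalizers are at least $1/\delta$. The laws of the draw in line 3 thus satisfy
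$$P'(E)\le e^{2a}P(E)+(e^a-1)\delta\le e^\varepsilon P(E)+\delta.$$

Line 5 is an exponential mechanism (McSherry & Talwar, 2007). Each factor lies in $[\eta^\tau,J^\tau]$, so changing one $z_i$ changes each selection probability by a factor of at most $e^{2\tau G}\le e^\varepsilon$. The two stages use disjoint documents, so the algorithm is $(\varepsilon,\delta)$-private.

**Step 2: The total weight is large.** Now let the documents be i.i.d. from $p$, with $\mathcal E_p(\mathcal A)\le\ell$. Say that block $j$ *supports* $x$ if $\mu_j(x)\ge e^{-M}p(x)$. This holds whenever
$$Q_{S_j}(x)\ge e^{-M}p(x),\qquad Q_x(T_j)\ge e^{-M}p(T_j),\qquad p(T_j)\ge e^{-M}Q_{S_j}(T_j).$$
For an independent $x\sim p^m$, Lemma A.2 shows that all three hold with probability at least $0.97$. By Markov's inequality, there is a fixed set of $p^m$-mass at least $0.7$ each of whose members is supported by a block with probability at least $0.9$.

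By Hoeffding's inequality, each member has fewer than $0.8L$ supporters with probability at most $e^{-0.02L}$. Applying Markov's inequality again, except with probability $5e^{-0.02L}$, the datasets with at least $0.8L$ supporters have $p^m$-mass at least $1/2$. On that event,
$$|\nu|\ge\tfrac12e^{-M}\big(e^{0.8aL}-1\big).\tag{3}$$

**Step 3: The selected model covers typical datasets.** Call $x$ *covering* if
$$\mathbb P_{T\sim p^m}\big(Q_x(T)\ge e^{-3M}p(T)\big)\ge\tfrac12.$$
By Lemma A.2, a fixed non-covering $x$ is accepted by each block with probability at most $0.51$. Let $A_{-j}(x)$ count the accepting blocks other than $j$. The integrand defining $\nu(x)$ vanishes for $s\ge\max_j\mu_j(x)$, so
$$\nu(x)\le\sum_jQ_{S_j}(x)\,e^{a(1+A_{-j}(x))}.$$
The two factors in each term are independent, and $\sum_xQ_{S_j}(x)=1$. Since $e^a-1\le1.3a$ for $a\le1/2$,
$$\mathbb E\sum_{x\text{ non-covering}}\nu(x)\le Le^a\big(1+0.51(e^a-1)\big)^L\le2Le^{0.7aL}.$$
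Together with Eq. (3), this shows that line 3 draws $\bot$ or a non-covering dataset with probability at most
$$5e^{-0.02L}+\frac{2e^M\big(2Le^{0.7aL}+1/\delta\big)}{e^{0.8aL}-1}.$$
Because $aL\ge C_0\Lambda/2$ and $L\le(40/\varepsilon)e^{0.05aL}$, this is at most $\beta/3$ for a large absolute $C_0$.

**Step 4: The list contains a good model.** Fix a covering $x$. Consider the datasets $T$ satisfying both $Q_x(T)\ge e^{-3M}p(T)$ and $\mathrm{KL}(p\|Q_T)\le4\ell$. By Markov's inequality they have $p^m$-mass at least $1/4$, and hence $Q_x^m$-mass at least $e^{-3M}/4$. Line 4 draws one of them except with probability $\beta/3$. The corresponding model $P_*$ satisfies $\mathrm{KL}(p\|P_*)\le4\ell+1/m\le5\ell$.

**Step 5: Selection.** Fix such a list. Put $K_j=\mathrm{KL}(p\|P_j)$ and $X_j=\log(P_*(Z)/P_j(Z))$. All candidates lie between $\eta\bar Q$ and $J\bar Q$, so $|X_j|\le G$. Use Lemma A.3, the bound $6G\tau\le1/2$, and $e^{-y}\le1-y+y^2$ for $|y|\le1$:
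$$\mathbb Ee^{-\tau X_j}\le1-\tau(K_j-K_*)+\frac\tau2(K_j+K_*)\le e^{-\tau(K_j-3K_*)/2}.$$
If $K_j>17\ell$, the right side is at most $e^{-\tau\ell}$. The probability of selecting $j$ is at most the expected ratio of its weight to that of $P_*$, which equals $(\mathbb Ee^{-\tau X_j})^{N_2}$. A model with $K_j>17\ell$ is therefore selected with probability at most $Je^{-\tau\ell N_2}\le\beta/3$. The three failure probabilities sum to at most $\beta$. □

### A.6 PROOF OF THEOREM 5.2

Put $\rho=24C/m$. For $\theta\in[0,1]^d$, a document is blank with probability $1-\rho$. Otherwise it consists of $d$ independent bits with means $\theta_j$. In a dataset, let $K$ count the non-blank documents, and let $X_j$ count the ones in coordinate $j$.

**Step 1: The non-private learner.** Use the known $\rho$, and estimate $\theta_j$ by $(X_j+1)/(K+2)$. We have $\mathbb E[1/(X_j+1)\mid K]\le1/((K+1)\theta_j)$, and similarly for the zeros. By Jensen's inequality, the expected divergence in one coordinate, given $K$, is at most $\log\frac{K+2}{K+1}\le\frac1{K+1}$. With $m$ documents, the excess loss is at most $\rho d\,\mathbb E\frac1{K+1}\le\frac d{m+1}\le\ell$.

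**Step 2: An accurate model estimates $\theta$.** Let the private algorithm output $Q$ from $N$ documents. Draw $\theta$ uniformly, and let $z$ be a fresh non-blank document. Define $\hat\theta_j:=Q(z_j=1\mid\text{non-blank},z_{1:j-1})$, using $1/2$ if this is undefined. The chain rule and Pinsker's inequality give $\mathrm{KL}(p_\theta\|Q)\ge2\rho\,\mathbb E_z\|\hat\theta-\theta\|^2$. Hence
$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{C\ell}{2\rho}+\frac d{100}\le\frac d{24}.$$

**Step 3: Accuracy forces correlation.** Let $Y_i=\langle\hat\theta-\frac12\mathbf 1,\,Z_i-\theta\rangle$ for non-blank $Z_i$, and $Y_i=0$ otherwise. Given $(S,Q,z_{1:j-1})$, the mean of $\theta_j$ is $(X_j+1)/(K+2)$. Thus $X_j-K\theta_j$ and $2\theta_j-1$ have the same conditional mean. It follows that
$$\sum_i\mathbb EY_i=2\,\mathbb E\big\langle\hat\theta-\tfrac12\mathbf 1,\,\theta-\tfrac12\mathbf 1\big\rangle\ge\mathbb E\big\|\theta-\tfrac12\mathbf 1\big\|^2-\mathbb E\|\hat\theta-\theta\|^2\ge\frac d{24}.$$

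**Step 4: Privacy limits correlation.** Define $Y_i'$ like $Y_i$, but train the model with $Z_i$ replaced by a blank. Given $\theta$, the resulting estimate is independent of $Z_i$. A second-moment bound gives $\mathbb E|Y_i'|\le\rho\sqrt d/4$. Since $|Y_i|\le d/2$, privacy applied conditionally on $(\theta,z,S)$ yields
$$\mathbb EY_i\le e\,\mathbb E|Y_i'|+\rho\,d^{-1/2}\cdot\frac d2\le1.2\rho\sqrt d.$$
Combining this with Step 3 gives $N\ge\sqrt d/(28.8\rho)\ge m\sqrt{m\ell}/(700C)$. □
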